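\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Exact Simulation at Every Load for Assemble-To-Order Systems\\ with Partial Order Service and Joint Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact simulation algorithm for assemble-to-order systems with partial order service, joint returns, Poisson demands and a common exponential return rate. For this model, Bu\v{s}i\'c and Coupechoux obtained exact samples in an expected number of steps quadratic in the total capacity $|C|$, provided that the total offered load is below one. We remove the load condition. For all capacities and all rates, our algorithm takes $O(|C|^3)$ expected steps, with an absolute constant. The arithmetic cost of a step is linear in the length of the list of demands, up to a factor $\log|C|$. The bound drops to $O(|C|^2\log|C|)$ if at least a fixed fraction of the demand for each item type is for that type alone, and to $O(|C|\log|C|)$ under the earlier load condition. By contrast, the coupling and mixing times of the chain are unbounded functions of the rates, already for $|C|=2$.
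\end{abstract}

\section{Introduction}

An exact simulation algorithm returns a state that has precisely the stationary distribution of a given Markov chain. The standard tool is coupling from the past \cite{PW}, combined with bounding chains when the dynamics are not monotone \cite{KM,Hu04}. Its running time can be large for two reasons:
\begin{itemize}
\item the bounding chain may need much longer to detect coalescence than the chain needs to coalesce;
\item the chain itself may mix slowly.
\end{itemize}
We deal with both difficulties for Assemble-To-Order systems with Partial Order Service (ATO-POS) and joint returns.

In such a system there are $C_i$ items of type $i$, $1\le i\le I$. Customers request a set $A$ of types at rate $\lambda_A$. They take one item of each requested type that is in stock, and bring these items back together after an exponential time of rate $\mu$. We write $|C|=\sum_iC_i$ and $\lambda_i=\sum_{A\ni i}\lambda_A$. The state must record which items are out together, so it has $2^I-1$ coordinates, and the stationary distribution has no product form in general. The model comes from the management of service tools. Approximations were given in \cite{VH} and performance bounds in \cite{BVS}.

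The closest earlier work is \cite{BC}, where bounding chains are built on an aggregated state space. Theorem~23 of that paper yields exact samples, with a mean coupling time of at most
\begin{equation}\label{eq:BC}
\frac{\Lambda\,|C|}{\mu-\sum_i\lambda_i},\qquad\text{provided that }\ \mu>\sum_i\lambda_i ,
\end{equation}
where $\Lambda=\sum_A\lambda_A+\mu|C|$. This bound is at least $|C|^2$, and its hypothesis forces the mean number of items in use, in the whole system, to be less than one. Theorem~22 of the same paper also allows a group of overloaded types, but the algorithm then returns only an interval containing the stock levels.

Other known methods have their own restrictions. Blanchet and Dong \cite{BD} sample loss networks with general return times by waiting for a period in which an infinite-server system stays within the capacities. Their test also makes sense under partial order service. Their running time bounds require the capacities to exceed the loads by a margin, and we do not claim a faster method in that regime. The general reduction of \cite{GLMP} turns rapid mixing into perfect sampling, but the present chain does not always mix rapidly. We know of no earlier polynomial-time exact sampler that covers all rates.

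We prove two things.
\begin{itemize}
\item The stationary distribution can be sampled exactly, for all capacities and rates, in an expected number of arithmetic operations bounded by a polynomial in $|C|$ and the length of the list of demands. This polynomial does not depend on the rates (Theorem~\ref{th:main}).
\item No such bound holds for the coupling time of the chain. We bound that time for all rates (Proposition~\ref{prop:upper}), and show that it can be of order $(\Lambda/\mu)^2$ with two items, whatever the coupling (Proposition~\ref{prop:lower}).
\end{itemize}
Table~\ref{tab} compares the numbers of steps. A step costs $O(I)$ operations in \cite{BC} and $O(L+I\log|C|)$ here, where $L=\sum_{A:\lambda_A>0}|A|$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
Assumption & \cite{BC} & Theorem~\ref{th:main}\\
\hline
none & -- & $O(|C|^3)$\\
$\lambda_{\{i\}}\ge\alpha\lambda_i$ for all $i$, with $\alpha>0$ fixed & -- & $O(|C|^2\log|C|)$\\
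$\mu>\sum_i\lambda_i$ & $\Lambda|C|/(\mu-\sum_i\lambda_i)$ & $O(|C|\log|C|)$\\
\hline
\end{tabular}
\caption{Bounds on the mean number of steps for one exact sample.}\label{tab}
\end{table}

The algorithm adds the items to the system one at a time, starting with the most requested type. A new item has few possible positions, so we can follow all of them. If its type is $i$, they coalesce within about $\lambda_i/\mu+\log|C|$ mean return times. This is long when $\lambda_i$ is large. In that case, however, all the items added so far are heavily requested, and almost every returned set is at once taken again in one piece. These moves can be skipped, and the factor $\lambda_i$ cancels.

Several ingredients are classical. Always taking the lowest-numbered free server is the ordered hunting rule of teletraffic theory \cite{Ko}. Exact samples are built incrementally, by a different mechanism, in the randomness recycler \cite{FH}. Summing out moves that change nothing is the idea of rejection-free Monte Carlo \cite{BKL,No}. Our extension step adapts the sampler of \cite{LDL}. The new parts are the item-by-item treatment of the ATO chain and the coalescence and counting estimates that make the cost bound independent of the rates.

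Section~\ref{sec:ext} presents the extension step for a general chain. Section~\ref{sec:ato} describes the model, the bounding chain and the coupling time bounds. Section~\ref{sec:main} gives the algorithm and proves the main theorem, and Section~\ref{sec:concl} concludes. Two proofs are deferred to the appendices.

\section{Perfect sampling by successive extensions}\label{sec:ext}

By an \emph{operation} we mean an arithmetic operation, a comparison, a memory access, or the toss of a coin whose bias has been computed. All constants in $O(\cdot)$ are absolute from now on.

Let $p:\cS\to\cS'$ be a surjection between finite sets, let $\pi$ be a distribution on $\cS$, and let $\pi'$ be its image under $p$. For each $x\in\cS'$ fix a state $\hat x\in p^{-1}(x)$. We want to turn a sample of $\pi'$ into a sample of $\pi$. The step will be iterated, so it should consume only one sample of $\pi'$.

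\begin{definition}\label{def:trial}
A \emph{trial} is a randomized procedure which, from $z\in\cS$, returns a state $Z\in\cS$ and a verdict, success or failure, such that:
\begin{itemize}
\item[(T1)] the kernel $K(z,z')=\P_z(Z=z')$ satisfies $\pi K=\pi$;
\item[(T2)] $\P_z(Z=z',\ \text{success})$ depends on $z$ only through $p(z)$;
\item[(T3)] $f(z):=\P_z(\text{failure})\le 1/8$ for all $z$.
\end{itemize}
\end{definition}

Simply repeating a trial until it succeeds would introduce a bias. To correct it we use a Bernoulli factory \cite{KO,NP}. The next lemma is known \cite{Hu16,Hu17}. Appendix~\ref{app:bf} contains a short proof that also accounts for the auxiliary operations.

\begin{lemma}\label{lem:bf}
Given independent flips of a coin of unknown bias $f\le1/8$, one can flip a coin of bias $2f$ using $O(1)$ flips and $O(1)$ other operations on average.
\end{lemma}

Algorithm~\ref{al:ext} is a version of the multigamma coupler \cite{MG,HR}, with a factory used as in \cite{LDL}. The difference is that a successful trial forgets only the position of $z$ within $p^{-1}(p(z))$, not the whole state. Every trial uses fresh randomness.

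\medskip
\begin{algorithm}[H]
\KwData{A state $x\in\cS'$ with distribution $\pi'$.}
\KwResult{A state $z\in\cS$ with distribution $\pi$.}
run trials from $\hat x$ until one succeeds, and let $z$ be its output\;
\While{a fair coin shows heads}{
flip a coin of bias $2f(z)$, using Lemma~\ref{lem:bf} and trials from $z$\;
\eIf{it shows heads}{run trials from $z$ until one fails, and replace $z$ by its output\;}{run trials from $z$ until one succeeds, and replace $z$ by its output\;}}
\Return{$z$}\;
\caption{Extension of an exact sample}\label{al:ext}
\end{algorithm}

\begin{proposition}\label{prop:ext}
The output of Algorithm~\ref{al:ext} has distribution $\pi$. If $c(z)\ge1$ bounds the mean cost of a trial from $z$, then the mean cost of the algorithm is
\[
O\Big(\sum_x\pi'(x)\,c(\hat x)+\sum_z\pi(z)\,c(z)\Big).
\]
\end{proposition}

\begin{proof}
Let $Q(z,\cdot)$ and $F(z,\cdot)$ be the laws of $Z$ given success and given failure, the latter being arbitrary if $f(z)=0$. One pass through the loop applies the kernel $R=(1-2f)Q+2fF$, and
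\[
K=(1-f)Q+fF=\tfrac12Q+\tfrac12R .
\]
By (T2), $Q(z,\cdot)$ depends only on $p(z)$, so the first line produces the distribution $\nu=\pi Q$. By (T1), $\pi=\frac12\nu+\frac12\pi R$. Iterating this identity gives
\begin{equation}\label{eq:mix}
\pi=\sum_{j\ge0}2^{-j-1}\nu R^j,
\end{equation}
and the right-hand side is the law of the output.

The first line uses at most $8/7$ trials on average. A pass started at $z$ uses on average $O(1)$ trials in the factory, at most $2$ in the first branch, and $(1-2f(z))/(1-f(z))\le1$ in the second. These trials are independent copies of a trial from $z$, and the decision to run one does not depend on its outcome. By Wald's identity the pass has mean cost $O(c(z))$. Pass number $j+1$ takes place and starts at $z$ with probability $2^{-j-1}\nu R^j(z)$. By \eqref{eq:mix}, the mean number of passes started at $z$ is therefore $\pi(z)$.
\end{proof}

\section{ATO-POS with joint returns}\label{sec:ato}

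\subsection{Model description}

We use the model of \cite[Section~6.1]{BC}. A state is a vector $n=(n_A)$ of nonnegative integers, indexed by the nonempty subsets of $\{1,\dots,I\}$, with $\sum_{A\ni i}n_A\le C_i$ for every $i$. There are two kinds of transitions.
\begin{itemize}
\item At rate $\lambda_A$ the set $A$ is requested. Let $A'=\{i\in A:\sum_{B\ni i}n_B<C_i\}$. If $A'$ is nonempty, $n_{A'}$ increases by one.
\item At rate $\mu n_A$ a set $A$ is returned, and $n_A$ decreases by one.
\end{itemize}
The zero state can be reached from every state, so there is a unique stationary distribution $\pi$. The input lists the sets with $\lambda_A>0$, and a state is stored as the list of the sets that are out. We discard the types with $\lambda_i=0$ or $C_i=0$, and assume $|C|\ge2$. Put
\[
N=|C|,\qquad h=1+\lceil\log_2(N+1)\rceil,\qquad M=\sum_i\min\{C_i,\lambda_i/\mu\},\qquad \alpha=\min_i\frac{\lambda_{\{i\}}}{\lambda_i},
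\]
with $1/\alpha=\infty$ if $\alpha=0$. Note that $M\le N$, and that the harmonic numbers satisfy $H_m\le h$ for $m\le N+1$.

In the constructions and proofs we choose the unit of time so that $\mu=1$, and we order the types so that
\begin{equation}\label{eq:order}
\lambda_1\ge\lambda_2\ge\dots\ge\lambda_I .
\end{equation}

\subsection{Discrete event representation}

Number the items from $1$ to $N$, first those of type $1$, then those of type $2$, and so on. A \emph{loan} is a nonempty set of items containing at most one item of each type. For $0\le k\le N$, let $\cS_k$ be the set of families of pairwise disjoint loans contained in $\{1,\dots,k\}$. For $z\in\cS_k$, we write $|z|$ for the number of loans, and call an item $u\le k$ \emph{idle} if it belongs to none of them.

\paragraph{Events.}
The events are the demands $d_A$, of rate $\lambda_A$, and the returns $r_1,\dots,r_N$, each of rate $1$. They occur according to independent Poisson processes, whose total rate is $\Lambda$.

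\paragraph{Transition function.}
Let $G_k(z,A)$ be the set that contains, for each type in $A$ having an idle item in $z\in\cS_k$, the smallest such item. The state $g_k(z,d_A)$ is obtained from $z$ by adding the loan $G_k(z,A)$, if it is nonempty. The state $g_k(z,r_u)$ is obtained by removing the loan whose smallest element is $u$, if there is one.

This defines a Markov chain on $\cS_k$ in which each loan is returned at rate $1$. It has a unique stationary distribution $\pi_k$. Replacing each loan by its set of types maps the chain on $\cS_N$ to the original chain, and hence maps $\pi_N$ to $\pi$. Let $p_k:\cS_k\to\cS_{k-1}$ delete item $k$, discarding its loan if that loan becomes empty.

\begin{lemma}\label{lem:proj}
For all $z\in\cS_k$ and every event $a$, we have $p_k(g_k(z,a))=g_{k-1}(p_k(z),a)$. In particular, the image of $\pi_k$ under $p_k$ is $\pi_{k-1}$.
\end{lemma}

\begin{proof}
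The states $z$ and $p_k(z)$ have the same idle items below $k$, so $G_k(z,A)\setminus\{k\}=G_{k-1}(p_k(z),A)$. Deleting $k$ does not change the smallest element of a loan other than $\{k\}$, and $r_k$ can only remove the loan $\{k\}$.
\end{proof}

\begin{lemma}\label{lem:loans}
The chain $(z_t)$ on $\cS_k$ started at $z$ satisfies $\E|z_t|\le|z|e^{-t}+M$. Moreover $\sum_z\pi_k(z)|z|\le M$.
\end{lemma}

\begin{proof}
An initial loan is still out at time $t$ with probability $e^{-t}$. Among the later loans that are out at time $t$, at most $C_i$ contain an item of type $i$, and their mean number is at most $\int_0^t\lambda_ie^{-(t-s)}\,ds\le\lambda_i$. Summing over $i$ gives the first claim. Letting $t\to\infty$ gives the second.
\end{proof}

\subsection{A bounding chain for one item}\label{ss:bound}

Fix $k\ge1$ and let $i$ be the type of item $k$. We write $z\in\cS_k$ as $(x,y)$, where $x=p_k(z)$ and $y$ is the \emph{position} of item $k$. The position is the symbol $\circ$ if $k$ is idle. Otherwise it is the set of the other items in the loan of $k$, so that $y=\emptyset$ means that $k$ is out alone. The possible positions form the set
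\[
P(x)=\{\circ,\emptyset\}\cup\{B\in x: B\text{ has no item of type }i\},\qquad |P(x)|\le k+1 .
\]
By Lemma~\ref{lem:proj}, the evolution of $x$ does not depend on $y$. A position changes only in the following two ways.
\begin{itemize}
\item[(R)] The return $r_u$ moves a position $B\ne\circ$ to $\circ$ if $u=\min(B\cup\{k\})$.
\item[(D)] The demand $d_A$ moves $\circ$ to $G_{k-1}(x,A)$ if $i\in A$ and $x$ has no idle item of type $i$. The new position is either $\emptyset$ or the loan just added to $x$.
\end{itemize}
The \emph{bounding chain} is $W_t=(x_t,Y_t,y_t)$, where $(x_t,y_t)$ is the chain on $\cS_k$, and $Y_t$ is obtained from $Y_0=P(x_0)$ by applying the same events to all its elements. Thus $y_t\in Y_t$, the size of $Y_t$ never increases, and the process $(x_t,Y_t)$ does not depend on $y_0$. Let $\sigma=\inf\{t:|Y_t|=1\}$.

\begin{lemma}\label{lem:coal}
For every initial state,
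\[
\E[\sigma]\le T_i:=\min\Big\{\lambda_i+h,\ \frac{h+2}{\alpha}+\frac1{\alpha^2}\Big\}.
\]
\end{lemma}

\begin{proof}
By Dynkin's formula, if a function $V\ge0$ has drift at most $-1$ whenever $|Y|\ge2$, then $\E[\sigma]\le\max V$. Write $m=|Y|$ and $\delta_l=(1+\lambda_i/l)/(l-1)$. Let $V=0$ if $m=1$, and otherwise
\[
V=\sum_{l=2}^m\delta_l+\frac1m\mathbf 1\{\circ\notin Y\}.
\]
If $\circ\notin Y$, demands do not change $Y$, and at rate $m$ some position moves to $\circ$. The drift is $-1$.

If $\circ\in Y$, then at rate $m-1$ another position merges with $\circ$. This contributes $-(m-1)\delta_m=-1-\lambda_i/m$. The position $\circ$ moves at rate at most $\lambda_i$. Such a move increases $V$ by $1/m$ if $m$ is unchanged, and by at most $1/(m-1)-\delta_m\le0$ otherwise. So the drift is again at most $-1$.

Finally $V\le H_m+\lambda_i\le h+\lambda_i$. The second bound is proved in Appendix~\ref{app:alpha}.
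\end{proof}

\subsection{Bounds for the coupling time}

Lemma~\ref{lem:coal} already gives a counterpart of \eqref{eq:BC} without a load condition. As in \cite{BC}, coupling times in this subsection count the events of the chain uniformized at rate $\Lambda$.

\begin{proposition}\label{prop:upper}
For all rates, the coupling time $\tau$ of the chain on $\cS_N$, from all initial states, satisfies
\[
\E[\tau]\le\frac\Lambda\mu\sum_iC_i\Big(\frac{\lambda_i}\mu+h\Big).
\]
\end{proposition}

\begin{proof}
The backward and forward coupling times have the same law, so we work forward. Once all trajectories have the same projection on $\cS_{k-1}$, this remains true by Lemma~\ref{lem:proj}. By the strong Markov property and Lemma~\ref{lem:coal}, they have the same projection on $\cS_k$ after a further time of mean at most $\lambda_i+h$. Sum over $k$ and multiply by the event rate.
\end{proof}

The dependence on the rates cannot be removed by choosing another coupling.

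\begin{proposition}\label{prop:lower}
Let $I=2$, $C_1=C_2=1$, $\mu=\lambda_{\{1\}}=\lambda_{\{2\}}=1$ and $\lambda_{\{1,2\}}=\ell\ge1$, so that $\Lambda=\ell+4$. The mixing time of the uniformized chain, at distance $1/4$, is at least $\ell\Lambda/8$. So is the mean coupling time of any coupling from all initial states.
\end{proposition}

\begin{proof}
There are five states: nothing is out ($0$), both items are out together ($J$), one item is out ($S_1$ or $S_2$), or both are out separately ($D$). Detailed balance holds with the weights $1,\ell,1,1,\ell+1$, in this order. The only transitions between $\{0,J\}$ and $\{S_1,S_2,D\}$ are $0\leftrightarrow S_j$, each of probability $1/\Lambda$.

By stationarity, the chain started at $v$ is in state $v'$ at any given step with probability at most $\pi(v')/\pi(v)$. Hence, starting from $J$ or from $D$, it crosses between the two classes within $t$ steps with probability at most $2t/(\ell\Lambda)$. The two laws at step $t$ are thus at total variation distance at least $1-4t/(\ell\Lambda)$, which gives the first claim. Also $\P(\tau>t)\ge1-4t/(\ell\Lambda)$ for all real $t\ge0$, and integrating gives the second.
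\end{proof}

In this example Proposition~\ref{prop:upper} gives $2\Lambda^2$, which is of the right order.

\section{Exact sampling at every load}\label{sec:main}

We keep $k$ and $i$ as in Section~\ref{ss:bound}, and apply Section~\ref{sec:ext} to $p_k$ and $\pi_k$. Let $\zeta$ be an exponential time of rate $\theta=1/(8T_i)$, independent of the events. From $z=(x,y)$, run the bounding chain up to time $\zeta$, return $(x_\zeta,y_\zeta)$, and declare success if $|Y_\zeta|=1$.

\begin{lemma}\label{lem:trial}
This procedure is a trial in the sense of Definition~\ref{def:trial}.
\end{lemma}

\begin{proof}
Running the chain for an independent time preserves $\pi_k$, which is (T1). On success the output is determined by $(x_\zeta,Y_\zeta)$, which does not depend on $y$. This gives (T2). Finally, the failure probability is $\P(\zeta<\sigma)=\E[1-e^{-\theta\sigma}]\le\theta\,\E[\sigma]\le1/8$.
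\end{proof}

The mean number of transitions before $\zeta$ is not bounded uniformly in the rates. We now generate $W_\zeta$ without simulating all of them.

\subsection{Removing loops}

Let $w=(x,Y,y)$ be a state of the bounding chain. An event is \emph{active} at $w$ if it changes $w$. The active returns correspond to the elements of
\[
\cB(w)=x\cup(Y\cap\{\emptyset\}),\qquad b(w):=|\cB(w)|\le k .
\]
For $B\in\cB(w)$, let $w^B$ be the state after the return of $B$. Let $J_B$ be the set of types of the items of $B$, together with $i$ if $B\in Y$.

Call $w$ \emph{saturated} if $x$ has no idle item and $\circ\notin Y$. No demand is active at a saturated state. An active return at a saturated state is called an \emph{opening}.

\begin{lemma}\label{lem:loop}
Let $w$ be saturated and $B\in\cB(w)$. The demand $d_A$ is active at $w^B$ if and only if $A\cap J_B\neq\emptyset$. It leads from $w^B$ back to $w$ if $A\supseteq J_B$, and to an unsaturated state otherwise.
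\end{lemma}

\begin{proof}
In $w^B$ the idle items below $k$ are exactly those of $B$, and $\circ$ is present exactly when $B\in Y$. In that case $B$ has no item of type $i$, so by (D) the demand $d_A$ moves $\circ$ if and only if $i\in A$. This gives the first claim, and shows that the new state is saturated if and only if $A\supseteq J_B$. For such $A$, the set of items below $k$ that is taken is $B$. The position $\circ$, if present, then moves back to $B$, and $x$, $Y$ and $y$ are all restored.
\end{proof}

We \emph{record} every active event before $\zeta$. After each opening, we also record the first event before $\zeta$ that is either active or one of $r_1,\dots,r_k$. (This may add an inactive return. Its purpose is to make $q_B$ below independent of the other loans.) The time $\zeta$ is recorded as a final event, called \emph{stop}.

A \emph{loop} is an opening of some $B$ together with the next recorded event, when the latter is a demand $d_A$ with $A\supseteq J_B$. By Lemma~\ref{lem:loop}, a loop leaves the state unchanged, and an opening of $B$ starts a loop with probability
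\[
q_B=\frac{\sum_{A\supseteq J_B}\lambda_A}{\theta+k+\sum_{A\cap J_B\ne\emptyset}\lambda_A}.
\]
A \emph{step} is a recorded event that is not part of a loop. Algorithm~\ref{al:trial} generates the steps only. Each draw is made with probabilities proportional to the weights shown in brackets.

\medskip
\begin{algorithm}[H]
\KwData{A state $(x,y)\in\cS_k$.}
\KwResult{A state of $\cS_k$ and a verdict.}
$w:=(x,P(x),y)$\;
\Repeat{stop has been drawn}{
\eIf{$w$ is not saturated}{
draw $a$ among stop $[\theta]$, the active returns $[1]$ and the active demands $d_A$ $[\lambda_A]$\;}{
draw among stop $[\theta]$ and the sets $B\in\cB(w)$ $[1-q_B]$\;
\If{a set $B$ was drawn}{
$w:=w^B$\;
draw $a$ among stop $[\theta]$, $r_1,\dots,r_k$ $[1]$ and the $d_A$ with $\emptyset\ne A\cap J_B\ne J_B$ $[\lambda_A]$\;}}
unless stop was drawn, apply $a$ to $w$\;}
\Return{the components $(x,y)$ of $w$, with success if $|Y|=1$}\;
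\caption{A trial with the loops removed}\label{al:trial}
\end{algorithm}

\begin{lemma}\label{lem:impl}
The final state of Algorithm~\ref{al:trial} has the law of $W_\zeta$. Each step takes $O(L+Ih)$ operations, and the initialization takes $O((1+|x|)(L+Ih))$.
\end{lemma}

\begin{proof}
Given the past, the next recorded event is chosen among the eligible ones in proportion to their rates. This justifies the draw at an unsaturated state.

At a saturated state $w$, a loop occurs with probability $\sum_Bq_B/(\theta+b(w))<1$, and the recorded sequence then starts afresh from $w$. Summing the geometric series, the next step is stop or an opening of $B$, with probabilities proportional to $\theta$ and $1-q_B$. Given that an opening does not start a loop, the next recorded event has the law of the last draw of the algorithm, by Lemma~\ref{lem:loop}. So the algorithm generates the sequence of steps, which determines $W_\zeta$.

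For the cost, store $\cB(w)$ in a balanced search tree with keys $\min(B\cup\{k\})$. Mark the elements of $Y$, and maintain subtree sizes and subtree sums of the weights $1-q_B$. By (R) and (D), the set $J_B$ does not change while $B$ stays in $\cB(w)$. Hence $q_B$ is computed once, at insertion, in $O(L)$ operations. For each type, keep a balanced tree of its non-idle items with subtree sizes, from which the smallest idle item is found in $O(h)$ operations. A step needs $O(1)$ scans of the list of demands and $O(I)$ tree operations. The initialization creates the trees and inserts $1+|x|$ sets.
\end{proof}

\subsection{Bound for the number of steps}

The first bound of the next lemma is where the order \eqref{eq:order} is used.

\begin{lemma}\label{lem:steps}
The number $S$ of steps of Algorithm~\ref{al:trial}, started at any $(x,y)\in\cS_k$, satisfies
\[
\E[S]=O(k^2+kh)\qquad\text{and}\qquad\E[S]=O\big(|x|+(1+M)T_i\big).
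\]
\end{lemma}

\begin{proof}
Let $R^*$ and $D^*$ be the numbers of active returns and active demands before $\zeta$, loops included. Consider $\phi(w)=b(w)-|Y|$. Since $\emptyset\neq Y\subseteq\cB(w)\cup\{\circ\}$, we have $-1\le\phi(w)\le b(w)-1$. An active return lowers $\phi$ by at most one. An active demand raises $\phi$ by exactly one: either it adds an element to $\cB(w)$ and preserves $|Y|$, or it preserves $\cB(w)$ and merges $\circ$ with $\emptyset\in Y$. Therefore
\begin{equation}\label{eq:DR}
D^*\le R^*+b(W_\zeta)\le R^*+k .
\end{equation}

\emph{Time spent in unsaturated states.} Let $U$ be this time, up to $\zeta$. At an unsaturated state, the active demands have total rate at least $\lambda_i$. Indeed, if an item below $k$ is idle, its type $j$ satisfies $\lambda_j\ge\lambda_i$ by \eqref{eq:order}, and every demand containing $j$ is active. Otherwise $\circ\in Y$, and every demand containing $i$ is active. As $\E[R^*]\le k/\theta$ and $\theta\le1$, we obtain $\lambda_i\E[U]\le\E[D^*]\le2k/\theta$. Also $\E[U]\le1/\theta$, and $1/\theta\le8(\lambda_i+h)$. Hence
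\begin{equation}\label{eq:U}
\E[U]\le8(\lambda_i+h)\min\{1,2k/\lambda_i\}\le16k+8h .
\end{equation}

\emph{First bound.} Among the steps, let $n_o$ count the openings, $n_r$ the other returns, and $n_d$ the demands. The returns counted by $n_r$ are among $r_1,\dots,r_k$ and occur at unsaturated states, so $\E[n_r]\le k\,\E[U]$. A loop consists of one active return and one active demand, so \eqref{eq:DR} gives
\[
n_d\le n_o+n_r+k .
\]
Now consider an opening that is a step and is not the last such opening. The next recorded event is a step, and it leaves the state unsaturated, by Lemma~\ref{lem:loop} if it is a demand and trivially if it is a return. The recorded event after that is not an opening and does not directly follow one, so it is also a step. Thus
\[
2(n_o-1)\le n_r+n_d .
\]
These two inequalities give $n_o\le2n_r+k+2$ and $n_d\le3n_r+2k+2$. Hence $S=n_o+n_r+n_d+1\le6n_r+3k+5$, and \eqref{eq:U} proves the first bound.

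\emph{Second bound.} At most one inactive return is recorded per opening, so $S\le2R^*+D^*+1\le3R^*+b(W_\zeta)+1$. Lemma~\ref{lem:loans} gives $\E[b(W_t)]\le1+M+|x|e^{-t}$. Therefore $\E[b(W_\zeta)]\le1+M+|x|$, and
\[
\E[R^*]=\int_0^\infty e^{-\theta t}\,\E[b(W_t)]\,dt\le|x|+8(1+M)T_i .\qedhere
\]
\end{proof}

\subsection{Sampling the whole system}

\begin{algorithm}[H]
\KwData{The capacities $C_i$, the rate $\mu$, and the sets $A$ with their rates $\lambda_A>0$.}
\KwResult{A state with distribution $\pi$.}
divide all rates by $\mu$, order the types as in \eqref{eq:order}, and number the items\;
$z:=$ the empty family, which is the only element of $\cS_0$\;
\For{$k=1$ \KwTo $N$}{
extend $z$ from $\cS_{k-1}$ to $\cS_k$ by Algorithm~\ref{al:ext}, with $\hat x=(x,\circ)$ and the trials of Algorithm~\ref{al:trial}\;}
\Return{the list of the sets of types of the loans of $z$}\;
\caption{Exact simulation of ATO-POS with joint returns}\label{al:main}
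\end{algorithm}

\begin{theorem}\label{th:main}
For all capacities, all demand rates and all $\mu>0$, Algorithm~\ref{al:main} terminates almost surely and returns an exact sample of the stationary distribution of the ATO-POS system with joint returns. Its mean number of steps is
\begin{equation}\label{eq:main}
O\big(|C|\,(1+M)\,\Gamma\big),\qquad\text{where }\ \Gamma=\min\Big\{M+h,\ \frac h\alpha+\frac1{\alpha^2}\Big\},
\end{equation}
and its mean number of operations is $O\big(|C|(1+M)\Gamma\,(L+I\log|C|)\big)$. In particular, the mean number of steps is
\begin{itemize}
\item[(i)] $O(|C|^3)$ in all cases;
\item[(ii)] $O\big(|C|^2(\alpha^{-1}\log|C|+\alpha^{-2})\big)$ if $\alpha>0$;
\item[(iii)] $O(|C|\log|C|)$ if $\mu>\sum_i\lambda_i$.
\end{itemize}
For rational rates, the algorithm can be run with fair random bits, in expected time polynomial in $|C|$ and the binary length of the input.
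\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:proj}, \ref{lem:trial} and \ref{lem:impl}, Proposition~\ref{prop:ext} applies at each stage. By induction, $z$ has distribution $\pi_k$ after stage $k$. The output therefore has distribution $\pi$.

We claim that a trial from $(x,y)$ has $O(|x|+(1+M)\Gamma)$ steps on average, at every stage $k$. Let $i$ be the type of item $k$. If $\lambda_i\le M$, or if $\Gamma=h/\alpha+1/\alpha^2$, then $T_i\le2\Gamma$, and the claim is the second bound of Lemma~\ref{lem:steps}. In the remaining case, $\lambda_i>M$ and $\Gamma=M+h$. For every $j\le i$ we then have $\lambda_j\ge\lambda_i>M\ge\min\{C_j,\lambda_j\}$, so this minimum equals $C_j$. It follows that $k\le\sum_{j\le i}C_j\le M$, and the first bound of Lemma~\ref{lem:steps} gives the claim.

The initialization costs as much as $1+|x|$ steps, so it obeys the same bound. By Lemma~\ref{lem:loans}, the mean of $|x|$ is at most $M$ under both $\pi_{k-1}$ and $\pi_k$. Proposition~\ref{prop:ext} now shows that each stage costs $O((1+M)\Gamma)$ steps on average. Summing over the $|C|$ stages gives \eqref{eq:main}, and Lemma~\ref{lem:impl} gives the number of operations, which also covers the preprocessing and the output. Statements (i) and (ii) follow from $M\le|C|$, and (iii) from $M<1$.

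Suppose finally that the rates are rational. The numbers $\theta$ and $q_B$ have polynomial length, and so do the sums of at most $|C|$ weights stored in the trees. A coin of rational bias can be tossed with two fair bits on average. The factory of Appendix~\ref{app:bf} has bounded mean bit cost apart from its calls to trials. This proves the last statement.
\end{proof}

\section{Further remarks and conclusions}\label{sec:concl}

Theorem~\ref{th:main} strengthens the results of \cite{BC} for joint returns in two ways:
\begin{itemize}
\item it returns the full stationary state, with a polynomial bound on the expected cost, without any condition on the rates;
\item under the load condition of \eqref{eq:BC}, it lowers the bound on the number of steps from quadratic to $O(|C|\log|C|)$.
\end{itemize}

Partial order service is essential. Under total order service a demand is lost unless it can be met in full, and the system is a loss network with a product form \cite{Ke}. Such networks are known to be computationally hard \cite{LMK}, and the following standard reduction applies to sampling. Given a graph with $v$ vertices, create one type of capacity one for each vertex and each edge. Let each vertex request its own type and its incident edges, at rate $2^{v+1}\mu$. The states are the independent sets $X$ of the graph, with stationary weights $2^{(v+1)|X|}$, so a sample is a maximum independent set with probability at least $2/3$. The last statement of Theorem~\ref{th:main} thus fails for total order service, unless $\mathrm{NP}=\mathrm{RP}$. Of the two models, the one without a product form is the one that can always be sampled efficiently.

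Our bounds concern the mean cost, and they are polynomial in $|C|$, not in $\log|C|$. We do not know whether the exponent $3$ in (i) can be lowered. The proof also relies on the common exponential return rate. Whether a bound independent of the rates holds when return rates depend on the requested set remains open.

\appendix

\section{Proof of Lemma~\ref{lem:bf} (Doubling the bias of a coin, Section~\ref{sec:ext})}\label{app:bf}

The construction follows the ideas of \cite{Hu16,Hu17}. For $c\le4$, repeat the following round until it gives an answer: with probability $1/(1+c)$ answer $0$; otherwise flip the coin, and answer $1$ if it shows heads. The answer is $1$ with probability $cf/(1+cf)$, and the mean number of rounds is at most $5$.

Let $c_j=4-2^{2-j}$ for $j\ge1$, so that $c_1=2$ and $c_jf\le1/2$. Start phase $1$ with a counter $m=1$. In phase $j$, as long as $0<m<4^j$, decrease $m$ by one with probability $c_jf/(1+c_jf)$, and increase it by one otherwise. If $m$ reaches $0$, output $1$. If $m$ reaches $4^j$, toss $4^j$ coins of bias $c_j/c_{j+1}$. Go on to phase $j+1$ if they all show heads, and output $0$ otherwise.

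The counter has drift at least $1/3$, so phase $j$ has $O(4^j)$ moves on average. Since $c_j/c_{j+1}\le1-2^{-j-1}$, phase $j+1$ is reached with probability at most $\exp(-2^{j-1})$. The mean total cost is therefore bounded. This also holds for the bit cost, since phase $j$ uses numbers of $O(j)$ bits.

The quantity $(c_jf)^m$, replaced by the output once there is one, is a martingale with values in $[0,1]$. Indeed,
\[
\frac{cf}{1+cf}(cf)^{m-1}+\frac1{1+cf}(cf)^{m+1}=(cf)^m
\qquad\text{and}\qquad
\Big(\frac{c_j}{c_{j+1}}\Big)^m(c_{j+1}f)^m=(c_jf)^m .
\]
It starts at $2f$, so the output is $1$ with probability $2f$. \qed

\section{Proof of the second bound of Lemma~\ref{lem:coal} (Coalescence through single-type demands, Section~\ref{ss:bound})}\label{app:alpha}

Assume $\alpha>0$. Describe $Y$ by the triple $(m,u,v)$, where $m=|Y|$, $u=\mathbf 1\{\circ\in Y\}$ and $v=\mathbf 1\{\emptyset\in Y\}$. Put
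\[
s_m=\frac1{\alpha m},\qquad\Delta_m=\frac{1+s_m}{\alpha(m-1)},\qquad V_m=1+\sum_{l=2}^m\Delta_l .
\]
For $m\ge2$ define
\begin{align*}
V(m,0,0)&=V_m+s_m, & V(m,1,0)&=V_m+(1-\alpha)s_m,\\
V(m,0,1)&=V_m, & V(m,1,1)&=V_m-\alpha\Delta_m ,
\end{align*}
and let $V=0$ for $m=1$. Then $V\ge0$. The formulas for $V(m,1,0)$ and $V(m,0,1)$ are nonnegative at $m=1$, so they can serve as upper bounds there. We check the drift for $m\ge2$.

\emph{Demands.} These matter only when $u=1$ and $x$ has no idle item of type $i$. The position $\circ$ then moves at rate $\lambda_i$. The demand $d_{\{i\}}$ sends it to $\emptyset$, so a fraction at least $\alpha$ of this rate leads to $\emptyset$, and the rest leads to a new loan. From $(m,1,0)$ the two outcomes are $(m,0,1)$ and $(m,0,0)$. From $(m,1,1)$ they are $(m-1,0,1)$ and $(m,0,1)$. In both cases the mean change of $V$ is at most $0$.

\emph{Returns.} There are four cases.
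\begin{itemize}
\item From $(m,0,0)$ the chain moves to $(m,1,0)$ at rate $m$. The drift is $-m\alpha s_m=-1$.
\item From $(m,0,1)$ it moves to $(m,1,0)$ at rate $1$ and to $(m,1,1)$ at rate $m-1$. The drift is $(1-\alpha)s_m-(1+s_m)\le-1$.
\item From $(m,1,0)$ it moves to $(m-1,1,0)$ at rate $m-1$. Since $(m-1)(s_{m-1}-s_m)=s_m$, the drift is at most $(1-\alpha)s_m-(1+s_m)/\alpha\le-1$.
\item From $(m,1,1)$ with $m\ge3$, it moves to $(m-1,1,0)$ at rate $1$, which changes $V$ by $(1-\alpha)(s_{m-1}-\Delta_m)\le0$. It moves to $(m-1,1,1)$ at rate $m-2$, which changes $V$ by at most $-\alpha\Delta_{m-1}$. The drift is at most $-(1+s_{m-1})\le-1$. From $(2,1,1)$, where $V\ge1$, the function drops to $0$ at rate $1$.
\end{itemize}
Hence
\[
\E[\sigma]\le V_{k+1}+s_2\le1+\frac{H_k}\alpha+\frac1{\alpha^2}+\frac1{2\alpha}\le\frac{h+2}\alpha+\frac1{\alpha^2}.
\]
\qed

\end{document}
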